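# OPTIMAL LEARNING BY EXPERIMENTATION: THE LONG-RUN COST OF NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An impatient Bayesian agent learns about an unknown payoff function from observations with noise of size $\sigma$. Aghion, Bolton, Harris and Jullien (1991) gave conditions under which he reaches the true optimum when $\sigma=0$. We obtain sharp quantitative versions of their theorems for $\sigma>0$, by finding his largest long-run loss over all priors at a fixed discount factor $\delta$. For bounded analytic payoff functions we determine this loss up to a constant factor; it decays exponentially in $\sqrt{\log(1/\sigma)}$. For concave payoff functions with unit Lipschitz constant it is asymptotic to $(\log(1/\delta)-1+\delta)/(e\log(1/\sigma))$. For smooth quasiconcave payoff functions it does not tend to zero.

Keywords: Learning, Experimentation, Noise.

## 1 Introduction

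An agent who does not know his payoff function can find out about it only by acting, and informative actions cost him current payoff. If he discounts the future, he will eventually stop paying for information. This paper asks how far from the true optimum he can then be, when his observations are accurate but not exact.

The answer bears on the practice of modelling an established firm as if it knew its demand curve. Rothschild (1974), McLennan (1984) and Easley and Kiefer (1988) showed that optimal experimentation need not justify this practice. The main positive results are due to Aghion, Bolton, Harris and Jullien (1991), henceforth ABHJ. They prove that without noise learning is *adequate*, meaning that the agent's payoff converges to the true maximum, if the payoff function is analytic (their Theorem 3.1) or smooth and quasiconcave (their Theorem 3.2). In the second case they also prove that, for a fixed prior, the long-run loss vanishes with the noise (their Theorem 4.2). That result gives no rate, and the accuracy it requires may depend on the prior.

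Once noise is present one cannot expect the loss to be zero. Kaji, Kandori and Yamamoto (2026) show that, in a Gaussian linear model, an optimising agent ends up with the wrong slope at almost every regular parameter value. The remaining question is the size of the loss.

Let the action set be $[0,1]$, and write $\ell=\log(1/\sigma)$ and $\lambda=\log(1/\delta)$. We show that, as $\sigma\to0$, the largest long-run loss over all priors:

(a) is of exact order
$$\ell^{\,g/(4g+2\lambda)}\exp\Big(-g\sqrt{2\ell/(2g+\lambda)}\Big)$$
if the payoff function is analytic and bounded by one on a given complex domain, where $g$ is an explicit constant of the domain;

(b) is asymptotic to $(\lambda-1+\delta)/(e\ell)$ if the payoff function is concave with Lipschitz constant one, whether or not it is required to be smooth;

(c) stays bounded away from zero if the payoff function is only smooth and quasiconcave.

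Cases (a) and (b) are learning guarantees that hold for every prior and every optimal strategy, and neither rate can be improved. They also separate two cases which look alike without noise. To keep the loss below $\epsilon$, the number of accurate digits in each observation must be of order $\log^2(1/\epsilon)$ in case (a), and of order $1/\epsilon$ in case (b).

We follow ABHJ in studying beliefs at which no experiment is worth its cost. Without noise such beliefs are easily upset, because an experiment can be made cheaper and more informative at once. With noise, the best experiments start small and grow by a factor of about $1/\delta$ per period, so that their discounted sizes are equal. To show that nothing does better, we construct priors under which every adaptive experiment loses money.

As far as we know, no rate was previously available for this problem. Rosenberg, Solan and Vieille (2010) bound the total cost of experimentation uniformly in the prior, but not the loss that remains afterwards. Fudenberg and He (2026) obtain convergence uniformly in the true parameter, for finitely many actions, as $\delta\to1$. Regret bounds for convex bandits, such as that of Bubeck, Dekel, Koren and Peres (2015), are also informative as $\delta\to1$. At a fixed $\delta$, however, worst-case discounted regret does not vanish with the noise, since the first actions are taken in ignorance. Demanet and Townsend (2019) show that extrapolating an analytic function from a fixed window gives an error which is a power of $\sigma$. Our agent must pay for his window, and the rate in (a) is slower than every power.

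Section 2 describes the model. Section 3 states the two main theorems and gives the upper bounds. Section 4 treats a fixed prior without any uniform analyticity. Sections 5 and 6 give the lower bounds and case (c), and Section 7 concludes. The longer proofs are in the Appendix.

## 2 The Model

Let $X=[0,1]$. Let $\Theta$ be the set of continuous functions on $X$ bounded by a fixed $K\ge1$, with the uniform metric. Nature draws $f\in\Theta$ from the prior $Q$. In period $t=1,2,\dots$ the agent chooses $x_t\in X$ as a Borel function of his past observations. He receives $f(x_t)$, and observes only
$$y_t=f(x_t)+\sigma z_t .$$
He maximises $(1-\delta)E\sum_t\delta^{t-1}f(x_t)$, where $0<\delta<1$ is fixed throughout. (If the shocks have mean zero, one may equally take $y_t$ to be his payoff.) The shocks are i.i.d. and independent of $f$, and we assume:

(A1) $E|z_t|\le1$;

(A2) $z_t$ has a density $\varphi$ of bounded variation.

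Normal, uniform and Laplace shocks are all covered. The upper bounds rest on (A1) and the lower bounds on (A2).

Let $v(Q)$ be the value of the problem, and put
$$m(Q)=\max_xE_Qf(x),\qquad M(f)=\max_xf(x),\qquad \Delta(Q)=E_QM(f)-m(Q).$$
We use the following known facts.

**Theorem 2.1** (ABHJ) *(i) If $\sigma>0$, an optimal strategy exists. (ii) Let $\sigma\ge0$, and let $Q_\infty$ be the posterior given all the observations made under an optimal strategy. Then $v(Q_\infty)=m(Q_\infty)$ a.s., and $Ef(x_t)\to Em(Q_\infty)$. (iii) The value is jointly lower semicontinuous in $(Q,\sigma)$.* □

Part (i) is their Theorem 4.1. Part (ii) is their Theorem 2.3, together with their Corollary A.2 and the proof of their Theorem A.6. Part (iii) is their Theorem A.5, with $\sigma$ included in the parameter.

The *long-run loss* of an optimal strategy is therefore
$$\lim_{t\to\infty}E[M(f)-f(x_t)]=E\Delta(Q_\infty).$$
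For a Borel set $\mathcal F\subset\Theta$, let $L(\mathcal F,\sigma)$ be the supremum of this loss over all priors on $\mathcal F$ and all optimal strategies.

Call $Q$ a *trap* if $v(Q)=m(Q)$. If $x^*$ maximises $E_Qf$, this means that
$$E\sum_{t\ge1}\delta^t\big(f(x_t)-f(x^*)\big)\le0\qquad\text{for every strategy.}\tag{2.1}$$
By Fubini's theorem it makes no difference whether randomised strategies are allowed. Limiting beliefs are traps, and at a trap it is optimal to repeat $x^*$. Hence
$$L(\mathcal F,\sigma)=\sup\{\Delta(Q)\mid Q\text{ is a trap and }Q(\mathcal F)=1\}.\tag{2.2}$$
An agent can add noise to his own observations, so a trap for $\sigma=0$ is a trap for every $\sigma$. In particular $L(\mathcal F,0)\le L(\mathcal F,\sigma)$.

We also need a limit on how well the agent can tell payoff functions apart. Let $\overline\varphi_h(z)$ and $\underline\varphi_h(z)$ be the supremum and infimum of $\varphi$ on $[z-h,z+h]$. Their difference is at most the variation of $\varphi$ on that interval. So (A2) gives a constant $J\ge1$ with
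$$\int(\overline\varphi_h-\underline\varphi_h)\,dz\le Jh\qquad(h\ge0).\tag{2.3}$$
Write $P_f$ and $E_f$ for probability and expectation when the true function is $f$.

**Lemma 2.1** *Fix $\sigma>0$, a strategy, and a Borel set $A$ of histories $(y_1,\dots,y_t)$.*

*(i) For $f,\tilde f\in\Theta$, $\ P_{\tilde f}(A)\le P_f(A)+(J/\sigma)E_f\sum_{s\le t}|\tilde f(x_s)-f(x_s)|$.*

*(ii) If $h_s\ge0$ is a Borel function of $(y_1,\dots,y_{s-1})$ and $\sum_{s\le t}h_s\le1$, then*
$$\int_A\prod_{s\le t}\frac1\sigma\,\overline\varphi_{h_s}\Big(\frac{y_s-f(x_s)}\sigma\Big)dy\le P_f(A)+Je^JE_f\sum_{s\le t}h_s .$$

**Proof** See Appendix. □

## 3 Adequate Learning Results with Noise

Recall that $\ell=\log(1/\sigma)$ and $\lambda=\log(1/\delta)$. From now on $\sigma$ is taken to be sufficiently small.

### 3.1 The analytic case

Let $\Omega\ne\mathbb C$ be a simply connected domain which contains $X$ and is symmetric about the real axis. Let $\mathcal A$ be the set of real functions on $X$ that extend holomorphically to $\Omega$ with modulus at most one.

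Let $\psi$ be the conformal map of $\Omega$ onto the unit disc with $\psi(0)=0$ and $\psi'(0)>0$. By symmetry it maps $X$ onto an interval $[0,r]$ with $r<1$. Put $g=\log(1/r)$. For example, if $\Omega$ is the disc of radius $\rho>1$ about $0$, then $g=\log\rho$.

**Theorem 3.1** *Suppose that (A1) and (A2) hold. There are constants $C_1,C_2>0$, depending only on $g$, $\delta$ and $J$, such that for all small $\sigma$*
$$C_1\le\frac{L(\mathcal A,\sigma)}{\ell^{\,g/(4g+2\lambda)}\exp\big(-g\sqrt{2\ell/(2g+\lambda)}\big)}\le C_2 .$$

The formula can be understood as follows. Any $n$ exact observations at distinct points determine $f$ to within about $r^n$. To make their cost comparable with that accuracy, the agent should deviate from his current action by $(r^n/n)\delta^{n-t}$ in period $t$. Extrapolation then divides the noise by roughly the product of these deviations, which is
$$D_n=(r^n/n)^n\,\delta^{n(n-1)/2}.$$
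So he can increase $n$ until $D_n$ falls to $\sigma$.

To make this precise, put $G=g+\lambda/2$ and define $\nu>1$ by $G\nu^2+\nu\log\nu=\ell$. Completing the square gives
$$\nu=\sqrt{\ell/G}-\frac{\log\ell}{4G}+O(1).$$
The theorem therefore asserts that $L(\mathcal A,\sigma)$ is of exact order $r^\nu$.

If $n\ge1$ and $|n-\nu|\ge k$, then $Gn^2+n\log n$ differs from $\ell$ by at least $Gkn$. Also $\log(1/D_n)=Gn^2+n\log n-\lambda n/2$. So for every constant $C\ge1$ there is an integer $k$, independent of $\sigma$, such that
$$D_n\ge C^n\sigma\ \text{ if }n=\lfloor\nu\rfloor-k,\qquad D_n\le C^{-n}\sigma\ \text{ if }n=\lceil\nu\rceil+k.\tag{3.1}$$

The lower bound is proved in Section 5. The upper bound uses classical interpolation by Blaschke products (see Walsh (1935)).

**Proof of the upper bound** Relabel the actions by $\psi$, so that $X=[0,r]$ and $\Omega$ is the unit disc. Then $|f'|\le1/(1-r)$ on $X$. Let $Q$ be a trap on $\mathcal A$, with $x^*$ as in (2.1). By (3.1), choose $n=\nu+O(1)$ with
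$$n\sigma\le r^n(1-\delta)^nD_n.$$
In periods $t=1,\dots,n$ let the agent play $w_t=x^*\pm(r^n/n)\delta^{n-t}$, with one sign chosen so that all these points lie in $X$.

Put $b_t(x)=(x-w_t)/(1-w_tx)$, $B=\prod_tb_t$, and
$$\kappa_j(x)=\frac{1-w_j^2}{1-w_jx}\prod_{t\ne j}\frac{b_t(x)}{b_t(w_j)} .$$
For $x\in X$ and $r<R<1$, the residue theorem gives
$$f(x)-\sum_jf(w_j)\kappa_j(x)=\frac{B(x)}{2\pi i}\oint_{|\zeta|=R}\frac{f(\zeta)\,d\zeta}{B(\zeta)(\zeta-x)} .$$
We have $|b_t|\le r$ on $X$ and $|B|=1$ on the unit circle. Letting $R\to1$, the right-hand side is at most $r^n/(1-r)$ in modulus.

For $t\ne j$ we have $|b_t(w_j)|\ge|w_t-w_j|\ge(1-\delta)(r^n/n)\delta^{n-t}$. Hence $|\kappa_j|\le1/((1-r)(1-\delta)^nD_n)$ on $X$. By (A1) and the choice of $n$, the estimate $\hat f=\sum_jy_j\kappa_j$ satisfies
$$E\max_X|\hat f-f|\le\frac{2r^n}{1-r}.$$
From period $n+1$ on, let the agent play the smallest maximiser of $\hat f$. Then (2.1) gives
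$$0\ge-\frac{\delta^nr^n}{1-r}+\frac{\delta^{n+1}}{1-\delta}\Big(\Delta(Q)-\frac{4r^n}{1-r}\Big).$$
So $\Delta(Q)\le(3+1/\delta)r^n/(1-r)$, and the bound follows from (2.2). □

### 3.2 The concave case

Let $\mathcal C$ be the set of concave $f\in\Theta$ with $|f(x)-f(x')|\le|x-x'|$ for all $x,x'$. Put
$$\gamma=\log(1/\delta)-1+\delta>0.$$

**Theorem 3.2** *Suppose that (A1) and (A2) hold. Then*
$$\lim_{\sigma\to0}\ \log(1/\sigma)\,L(\mathcal C,\sigma)=\frac\gamma e .$$
*The same limit holds for the infinitely differentiable members of $\mathcal C$.*

Note that the limit does not depend on the distribution of the shocks.

The intuition is as follows. Let the agent move away from $x^*$, starting just above the noise level and multiplying his distance by $1/\delta$ each period, until his payoff drops below $f(x^*)$. There is room for about $\ell/\lambda$ steps, all of the same discounted size. In these units a successful step earns the average slope $h$ of $f$. If the starting point is suitably randomised, the one unsuccessful step costs at most $\gamma/\lambda$ on average.

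The agent does better still by reinvesting his earnings in slightly larger steps. His stake then grows by the factor $\exp(\ell h/\gamma)$ if he reaches the end. At a trap this gamble cannot be favourable, and the inequality $e^x\ge ex$ produces the constant.

The formal proof of the upper bound is in the Appendix, and the lower bound is proved in Section 6.

**Corollary** *If $\sigma=0$, every optimal strategy for a prior on $\mathcal C$ has zero long-run loss. No differentiability is needed.*

**Proof** We have $L(\mathcal C,0)\le L(\mathcal C,\sigma)$ for every $\sigma>0$. □

## 4 Robustness for a Fixed Prior

Theorem 3.1 assumes a common domain and a common bound, which ABHJ do not need when $\sigma=0$. If these are dropped, convergence still holds for each fixed prior. The next result contains their Theorem 3.1 and adds its robustness to noise.

**Theorem 4.1** *Let $\mathcal F\subset\Theta$ be a Borel set of infinitely differentiable functions, no two of which have the same Taylor series at any point of $X$. Then $L(\mathcal F,0)=0$. Moreover, for each fixed prior on $\mathcal F$ and any choice of optimal strategies, the long-run loss tends to zero as $\sigma\to0$.*

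**Proof** See Appendix. □

One may take $\mathcal F$ to be the set of all real analytic functions in $\Theta$, which is a countable union of compact sets.

## 5 Partial Learning with an Analytic Payoff Function

This section proves the lower bound in Theorem 3.1. In our example the agent sits at $0$, and does not know whether action $1$ is slightly better or slightly worse. The answer is carried by one Taylor coefficient of high order. The lower coefficients are random, and they conceal the answer from his $n$ most recent experiments. His earlier experiments must be too small to reveal it, since otherwise they would have cost more than it is worth.

Relabel the actions by $\psi/r$, so that $X=[0,1]$ and $\Omega$ is the disc of radius $1/r$. By (3.1), choose $n=\nu+O(1)$ with
$$2(1-\delta)^{-n}D_n\le\sigma.\tag{5.1}$$
Put $c=r^2/9$ and $\eta=cr^n$. For $\xi\in\mathbb R^n$ write $\|\xi\|=\sum_k|\xi_k|$ and $p_\xi(x)=\sum_{k=0}^{n-1}\xi_kx^k$. For $i\in\{0,1\}$ and $\|\xi\|\le\eta$ define
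$$f_{i,\xi}(x)=x(1-x)\big(p_\xi(x)-2c\big)-\eta x+2i\eta x^{n+1}.$$
On $\Omega$ we have $|p_\xi|\le c$, so $|f_{i,\xi}|\le6c/r^2+3c/r\le1$. Thus $f_{i,\xi}\in\mathcal A$.

Under the prior, $i$ and $\xi$ are independent, $i=1$ with probability $\pi$, and $\xi$ has density $\mu$ proportional to $\exp(-\|\xi\|/\eta^2)$ on $\{\|\xi\|\le\eta\}$. Write $P_i$ and $E_i$ for probability and expectation given $i$. For any strategy, put
$$T=\inf\Big\{t\ \Big|\ \sum_{s\le t}\delta^{s-t}x_s\ge\eta\Big\},\qquad W=E_0\sum_t\delta^t\min\{x_t/\eta,1\}.$$
So $T$ is the first date at which the agent's deviations, compounded with interest, reach $\eta$. The next lemma says that he cannot reach this date quickly when $i=1$ without also experimenting when $i=0$.

**Lemma 5.1** *There is a constant $C$, depending only on $\delta$ and $J$, such that $E_1\delta^T\le CW$ for all small $\sigma$ and all strategies.*

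**Proof** See Appendix. □

**Theorem 5.1** *There is a $\pi>0$, independent of $\sigma$, for which this prior is a trap for all small $\sigma$. It satisfies $\Delta(Q)\ge\pi cr^n$.*

**Proof** On $X$ we have
$$f_{0,\xi}(x)\le-cx(1-x)-\eta x\le-\tfrac c2\min\{x,\eta\},\qquad f_{1,\xi}(x)\le\eta(2x^{n+1}-x).$$
The last expression is at most $\eta$, and it is non-positive for $x\le1/2$. Before date $T$ we have $x_t<\eta<1/2$. Hence, by Lemma 5.1,
$$E\sum_t\delta^tf(x_t)\le\Big(\frac{\pi C}{1-\delta}-\frac{(1-\pi)c}2\Big)\eta W .$$
Choose $\pi>0$ so that the bracket is negative. Playing $0$ forever yields zero, so it is optimal and $v(Q)=m(Q)=0$. Finally $M(f)\ge0$ always, and $f_{1,\xi}(1)=\eta$. □

Since $n=\nu+O(1)$, this completes the proof of Theorem 3.1.

## 6 Partial Learning with a Concave or Quasiconcave Payoff Function

### 6.1 The concave case

Here the payoff rises gently up to an unknown point $\theta$ and then falls steeply. The distribution of $\theta$ makes the risk of overshooting the same at every scale above the noise level.

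Put $q=1/\ell$ and $x_0=\sigma/J$, and define $S$ and $\kappa$ by
$$S=\delta\int_1^{1/\delta}(1-u^{-q})\,du,\qquad S+\delta\kappa=1-\delta^q.$$
Then $S/q\to\delta\int_1^{1/\delta}\log u\,du=\gamma$, and $0<S+\delta\kappa\le\lambda q$. Moreover
$$(S+\delta\kappa)t-\int_1^t(1-u^{-q})\,du\le\kappa\qquad\text{for all real }t\ge1.\tag{6.1}$$
Indeed, the left-hand side is concave in $t$, and at $t=1/\delta$ it has derivative zero and value $\kappa$. Taking $t=1$ gives $S+\delta\kappa\le\kappa$.

Let $\chi$ be an infinitely differentiable concave function on $[0,\infty)$ with $\chi(u)=(1-q)Su$ for $u\le1$ and $\chi'(u)=-1$ for $u\ge1+qS$. Then $\chi(u)\le Su-(u-1)^+$. Put $f_\theta(x)=\theta\chi(x/\theta)$ for $\theta>0$, and $f_0(x)=-x$. These are infinitely differentiable members of $\mathcal C$, and
$$|f_\theta(x)|\le x,\qquad f_\theta(x)\le Sx-(x-\theta)^+ .$$
Also, $f_\theta(x)$ depends on $\theta$ only through $\min\{\theta,x\}$. The prior is given by
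$$P(\theta=0)=2\lambda q,\qquad P(\theta\ge x)=(1-2\lambda q)(x/x_0)^{-q}\quad(x\ge x_0).$$

**Theorem 6.1** *For small $\sigma$ this prior is a trap, and $\Delta(Q)\ge(1-o(1))\gamma/(e\ell)$.*

**Proof** We first give the agent better information in the sense of Blackwell (1953). Whatever $\theta$ is, the density of the observation at $x$ is at least $\sigma^{-1}\underline\varphi_{x/\sigma}(y/\sigma)$. By (2.3) this function has integral at least $1-x/x_0$.

Put $\alpha(x)=\min\{1,x/x_0\}$. The observation can then be simulated by an agent who is shown $\min\{\theta,x\}$ with probability $\alpha(x)$, and nothing otherwise. We help him further: once he has been shown something, he is shown $\min\{\theta,x_t\}$ in every later period. It suffices to prove that this agent cannot earn more than zero.

His knowledge is always of one of three kinds, and to each we attach a number $U\ge0$. We check that, for every action $x$, the expected current payoff plus $\delta$ times the expected next value of $U$ is at most $U$.

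(i) *He knows $\theta$.* Let $U=\kappa\theta$. The sum is at most $(S+\delta\kappa)\theta\le U$.

(ii) *He knows only that $\theta\ge w$, for some $w>0$.* Since $\theta>0$ implies $\theta\ge x_0$, we may take $w\ge x_0$. Let $U=\kappa w$. If $x\le w$, the sum is at most $(S+\delta\kappa)w\le U$. If $x=tw>w$, the next value of $U$ is at most $\kappa x$, and
$$E[(x-\theta)^+\mid\theta\ge w]=w\int_1^t(1-u^{-q})\,du .$$
So the sum is at most $U$ by (6.1).

(iii) *He has been shown nothing.* Let $U=0$. The sum is at most
$$(S-2\lambda q)x+\delta\alpha(x)\kappa\max\{x,x_0\}=(S+\delta\kappa-2\lambda q)x\le-\lambda qx\le0 .$$

Iterating from case (iii) shows that no strategy earns more than zero, which is the payoff from playing $0$ forever. So $Q$ is a trap. Finally,
$$\Delta(Q)\ge P(\theta\ge1)(1-q)S=(1-2\lambda q)\,x_0^q\,(1-q)S,$$
and $x_0^q\to1/e$. □

This is the lower bound in Theorem 3.2.

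### 6.2 The quasiconcave case

Concavity cannot be relaxed to the shape condition of ABHJ. Let $\mathcal U$ be the set of quasiconcave $f\in\Theta$ such that $f$ and $f'$ both have Lipschitz constant at most one. Let $\mathcal U_0$ consist of those $f\in\mathcal U$ for which every stationary point is a global maximum.

**Theorem 6.2** *We have $L(\mathcal U,0)>0$ and $\liminf_{\sigma\to0}L(\mathcal U_0,\sigma)>0$.*

The first assertion shows that quasiconcavity in Theorem 3.2 of ABHJ must be read as including the condition on stationary points, which their proof uses. The second shows that, even then, convergence as the noise vanishes is not uniform in the prior.

**Proof** Put $\eta=(1-\delta)(1-\delta^{1/3})^3/6$, and define a prior $\bar Q$ as follows. With probability $1/2$, $f(x)=\eta((x-\frac12)^+)^2$. With probability $1/2$, $f(x)=-\frac12((x-\theta)^+)^2$, where $\theta$ is uniform on $[0,\frac12]$.

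Let $\sigma=0$ and fix a strategy. Let $\bar x_1,\bar x_2,\dots$ be the actions it takes as long as it observes only zeros, and let $T$ be the first $t$ with $\bar x_t>\frac12$. If there is no such $t$, no positive payoff is ever received. Otherwise the positive payoffs contribute at most $\eta\delta^T/(8(1-\delta))$ to $E\sum_t\delta^tf(x_t)$.

Put $w_0=0$ and $w_t=\min\{\frac12,\max_{s\le t}\bar x_s\}$. Since $w_T=\frac12$, some $t\le T$ has
$$w_t-w_{t-1}\ge\tfrac12(1-\delta^{1/3})\delta^{(T-t)/3}.$$
If $\theta\in(w_{t-1},w_t)$, the agent plays $\bar x_t$ in period $t$ and loses at least $\frac12(w_t-\theta)^2$. His expected discounted loss is therefore at least
$$\delta^t(w_t-w_{t-1})^3/6\ge(1-\delta^{1/3})^3\delta^T/48.$$
This cancels the gain. So $\bar Q$ is a trap, with $\Delta(\bar Q)=\eta/8$.

Now let $\sigma>0$. With probability $1/2$ let the payoff function be $f_*(x)=-x$. With probability $1/2$ let it be $\tilde f(x)=f(x)+\sigma^3x$, where $f$ is drawn from $\bar Q$. Each of these functions is concave or has a positive derivative, and lies in $\mathcal U_0$.

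Fix a strategy, and put $V(f)=E_f\sum_t\delta^tf(x_t)$ and $W(f)=E_f\sum_t\delta^tx_t$. Two applications of Lemma 2.1(i) give
$$V(\tilde f)\le V(f)+C\sigma^2W(\tilde f),\qquad W(\tilde f)\le(C/\sigma)W(f_*),$$
where $C$ depends only on $\delta$ and $J$. Also $V(f_*)=-W(f_*)$, and $E_{\bar Q}V(f)\le0$ because $\bar Q$ remains a trap. So the agent earns at most $\frac12(C^2\sigma-1)W(f_*)$, which is non-positive for small $\sigma$. The new prior is thus a trap, with $\Delta\ge\eta/16$. □

## 7 Conclusion

Local experimentation survives noise uniformly over priors when the payoff function is bounded and analytic, or concave and Lipschitz. We have found the exact order of the worst long-run loss in the first case, and its exact asymptotic value in the second. In both cases it is larger than any power of the noise. Under quasiconcavity alone there is no uniform guarantee.

The priors that attain our bounds depend on the noise level, and a given prior may do much better. They also leave the agent at an endpoint of a one-dimensional action set. We have not determined the sharp rates when actions are multidimensional, or when a concave payoff function has bounded curvature.

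## Appendix

### Proof of Lemma 2.1

Let $b_s=\sigma^{-1}\varphi((y_s-f(x_s))/\sigma)$. Let $a_s$ be the corresponding factor for $\tilde f$ in part (i), and the factor in the integrand in part (ii). Then
$$\prod_sa_s-\prod_sb_s\le\sum_s\Big(\prod_{j<s}b_j\Big)|a_s-b_s|\prod_{j>s}a_j .$$
Integrate the right-hand side over all histories, in the order $y_t,\dots,y_1$.

In part (i) the last product integrates to one. By (2.3), $\int|a_s-b_s|\,dy_s\le J|\tilde f(x_s)-f(x_s)|/\sigma$.

In part (ii) the last product is at most $e^J\prod_{j>s}a_j/(1+Jh_j)$, so by (2.3) it integrates to at most $e^J$. Also $\int|a_s-b_s|\,dy_s\le Jh_s$.

In both parts the remaining integral is an expectation under $P_f$. □

### Proof of the upper bound in Theorem 3.2

Let $Q$ be a trap on $\mathcal C$, with $x^*$ as in (2.1), and put $\tau=\ell^{-2}$. If $x^*+\tau\le1$, define
$$h(d)=\frac{f(x^*+d)-f(x^*)}d\qquad(0<d\le\tau).$$
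This function is continuous and non-increasing, with values in $[-1,1]$. By concavity and the Lipschitz condition,
$$\max_{x\ge x^*}f(x)-f(x^*)\le\tau+(1-x^*)h(\tau)^+ .$$
If $x^*+\tau>1$, the left-hand side is at most $\tau$. The same holds to the left of $x^*$, with weight $x^*$ in place of $1-x^*$. The weights sum to one, so by symmetry it suffices to prove that
$$E\,h(\tau)^+\le(1+o(1))\frac{\beta\lambda}{e\ell}\qquad\text{for each fixed }\beta>\gamma/\lambda.\tag{A.1}$$
All $o(1)$ terms below are uniform in $Q$, $x^*$ and $f$.

The first step is to define the deviations. They are geometric sequences with a variable phase, a device familiar from search theory (Beck and Newman (1970)). Put
$$\epsilon=\ell^{-1/2},\qquad a=\lambda+\epsilon,\qquad N=\lceil\ell^{3/4}\rceil,\qquad n=\lfloor\ell/a\rfloor-2N,$$
so that $n\sim\ell/\lambda$. For $u\in[0,1]$ and $-N\le j\le n$, let
$$d_j=\tau e^{-a(n-j+u)},\qquad h_j=h(d_j).$$
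Then $\underline d\le d_j\le\tau$, where $\underline d=\tau\sigma e^{\lambda(N-1)}$.

The agent plays $x^*$ in period 1 and then takes steps $j=-N,-N+1,\dots$ in turn. Step $j$ occurs in period $t(j)=j+N+2$. In it he plays $x^*+d_j$ and computes
$$\hat h_j=\frac{y_{t(j)}-y_1}{d_j}-\tau=h_j+\frac{\sigma(z_{t(j)}-z_1)}{d_j}-\tau .$$
If $\hat h_j\le0$ or $j=n$, he returns to $x^*$ for good. Otherwise he goes on with probability $e^{\rho_j-\epsilon}$, and returns for good with the remaining probability. Here
$$\rho_j=\epsilon\quad(j<0),\qquad\rho_j=\min\{\epsilon,\hat h_j/\beta\}\quad(j\ge0).$$

The second expression for $\hat h_j$ defines it for every $j$ in terms of $f$ and the shocks. Let $k$ be the first $j$ with $\hat h_j\le0$, or $n$ if there is none. Note that $\delta^{t(j)}d_j$ equals $e^{\epsilon j}$ times a positive number that does not depend on $j$. Averaging over the agent's randomisation, (2.1) therefore gives $E\Gamma_u\le0$ for every $u$, where
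$$\Gamma_u=\sum_{j=-N}^kw_jh_j,\qquad w_j=e^{\epsilon j}\ \ (j\le0),\qquad w_j=\exp\sum_{0\le i<j}\rho_i\ \ (j\ge0).$$

The second step removes the noise. Let $Z$ be the event that $\sigma|z_t|\le\tau\underline d/2$ for all $t\le n+N+2$. It is independent of $f$ and does not involve $u$. By (A1) and Markov's inequality,
$$P(Z^c)\le\exp\big(-\lambda\ell^{3/4}+O(\log\ell)\big).$$
On the other hand $|\Gamma_u|\le(n+N+1)e^{\epsilon n}=\exp(O(\ell^{1/2}))$. Hence
$$E\Big[1_Z\int_0^1\Gamma_u\,du\Big]\le o(1).\tag{A.2}$$

On $Z$ we have $h_j-2\tau\le\hat h_j\le h_j$. In particular $h_j>0$ for $j<k$. Put $\beta'=\beta e^{-\epsilon}$. For $0\le j<k$,
$$w_jh_j\ge\beta w_j\rho_j\ge\beta'(w_{j+1}-w_j).$$
Let $\bar w=\exp\sum_{0\le j<k}\rho_j$, so that $\bar w\ge w_k$, and let $h_k^-=\max\{-h_k,0\}$. Summing, we obtain
$$\Gamma_u+\beta'\ge\beta'\bar w-w_kh_k^-.\tag{A.3}$$

The third step is to show that, on $Z$ and for small $\sigma$,
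$$\int_0^1\Gamma_u\,du+\beta'\ge\beta'\,\frac{en}\beta\,(h(\tau)-2\tau)^+.\tag{A.4}$$

Suppose first that $h(\tau)>2\tau$. Then $k=n$, $h_k>0$, and
$$\bar w\ge\exp\big(n\min\{\epsilon,(h(\tau)-2\tau)/\beta\}\big)\ge en(h(\tau)-2\tau)/\beta.$$
Here we used $e^x\ge ex$, and $e^{n\epsilon}\ge en/\beta$ for small $\sigma$. So (A.4) follows from (A.3).

Suppose now that $h(\tau)\le2\tau$. We must show that the right-hand side of (A.3) has a non-negative integral in $u$. We begin by showing that $\bar w$ hardly depends on $u$. Let
$$F(x)=\min\{\epsilon,h(\tau e^{-ax})^+/\beta\},\qquad I=\int_0^nF(x)\,dx\ge0.$$
For $0\le j<k$ we have $|\rho_j-F(n-j+u)|\le2\tau/\beta$. For $k\le j<n$ we have $h_j\le h_k\le2\tau$, so $F(n-j+u)\le2\tau/\beta$. Since $F$ is non-decreasing with values in $[0,\epsilon]$, the sum $\sum_{j=0}^{n-1}F(n-j+u)$ lies in $[I,I+2\epsilon]$. Therefore, for every $u$,
$$|\log\bar w-I|\le2n\tau/\beta+2\epsilon=o(1).$$

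Next we bound $w_kh_k^-$. If $k=-N$, it is at most $e^{-\epsilon N}=o(1)$. If $k>-N$ and $h_k<0$, then $h_{k-1}>0$. The smallest zero $d^\circ$ of $h$, which does not depend on $u$, then lies in $(d_{k-1},d_k)$. Since $f(x^*+d^\circ)=f(x^*)$, the Lipschitz condition gives
$$h_k^-\le1-d^\circ/d_k=1-e^{-aV},$$
where $V$ is the fractional part of $a^{-1}\log(\tau/d^\circ)-u$. If $u$ is uniform on $[0,1]$ then so is $V$, and
$$\int_0^1(1-e^{-aV})\,dV=\frac{a-1+e^{-a}}a=\frac\gamma\lambda+o(1).$$
The integral of the right-hand side of (A.3) is thus at least $e^I(\beta-\gamma/\lambda-o(1))-o(1)$. This is positive for small $\sigma$, which proves (A.4).

Finally, insert (A.4) into (A.2). Since $Z$ is independent of $f$ and $P(Z)\to1$,
$$E(h(\tau)-2\tau)^+\le(1+o(1))\frac\beta{en}.$$
As $n\sim\ell/\lambda$ and $\tau=\ell^{-2}$, this gives (A.1). □

### Proof of Theorem 4.1

For the first assertion we use the deviation of ABHJ, with martingale convergence in place of their explicit analytic continuation. Let $\sigma=0$, and let $Q$ be a trap on $\mathcal F$ with $x^*$ as in (2.1). Suppose that $\Delta(Q)>0$.

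The derivatives $f^{(k)}(x^*)$ are Borel functions of $f$, being limits of difference quotients, and together they separate the points of $\mathcal F$. An injective Borel map between standard Borel spaces has a Borel inverse on its range (Kechris (1995), Corollary 15.2). So the smallest maximiser of $f$ is a Borel function of these derivatives.

By martingale convergence and the density of continuous functions in $L^1$, this maximiser can be approximated in probability by continuous functions of finitely many derivatives. By bounded convergence there are therefore an $n$ and a continuous $a:\mathbb R^{n+1}\to X$ with
$$Ef\big(a(f(x^*),\dots,f^{(n)}(x^*))\big)>m(Q).$$
Let the agent play $x^*,x^*\pm\epsilon,\dots,x^*\pm n\epsilon$, on a side where there is room. He then applies $a$ to the resulting difference quotients and keeps that action. As $\epsilon\to0$, the cost of the first $n+1$ periods vanishes, and his later payoff converges to the expectation above. This contradicts (2.1).

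For the second assertion, fix $Q$ and let $\sigma_k\to0$. Let $\Pi_k$ be the law of $Q_\infty$ under an optimal strategy for $\sigma_k$. Each $\Pi_k$ has mean $Q$.

Given $\epsilon>0$, choose compact sets $K_j\subset\Theta$ with $Q(K_j^c)\le\epsilon4^{-j}$. By Markov's inequality, $Q_\infty(K_j^c)\le2^{-j}$ for all $j\ge1$ with probability at least $1-\epsilon$. By Prohorov's theorem the $\Pi_k$ are therefore tight.

Let $\Pi$ be any limit point. It has mean $Q$, so $\Pi$-almost every belief is concentrated on $\mathcal F$. Since $m$ is continuous, Theorem 2.1(iii) shows that the pairs $(Q',\sigma)$ for which $Q'$ is a trap form a closed set. Hence $\Pi$-almost every belief is a trap for $\sigma=0$, and has $\Delta=0$ by the first assertion. As $\Delta$ is bounded and continuous, $\int\Delta\,d\Pi_k\to0$. □

### Proof of Lemma 5.1

We note first that
$$E_0\delta^T\le W,\qquad\sum_t\delta^tE_0\sum_{s<t}x_s\le\frac W{1-\delta}.\tag{A.5}$$
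The second inequality holds because $x_s\le\min\{x_s/\eta,1\}$. For the first, suppose that $T<\infty$. If $x_s\ge\eta$ for some $s\le T$, that period alone contributes at least $\delta^T$ to the sum defining $W$. Otherwise the periods $s\le T$ contribute $\sum_{s\le T}\delta^sx_s/\eta\ge\delta^T$.

The first step deals with the event $\|\xi\|>\eta/2$. The variable $\|\xi\|/\eta^2$ has a gamma distribution with shape $n$, conditioned to be at most $1/\eta$. So this event has probability at most $2^ne^{-1/(4\eta)}$. That is less than $\sigma$ for small $\sigma$, because $1/\eta\ge e^{gn}$ while $\ell=O(n^2)$.

Any two of the functions $f_{i,\xi}$ differ at $x\in X$ by at most $4\eta x\le x$. Apply Lemma 2.1(i) to $\tilde f=f_{1,\xi}$ and $f=f_{0,\xi'}$, and average over $\xi'$ and over $\|\xi\|>\eta/2$. This gives
$$P_1(T=t,\ \|\xi\|>\eta/2)\le\sigma P_0(T=t)+JE_0\sum_{s<t}x_s.\tag{A.6}$$

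The second step shows that the state $i=1$ can be disguised by changing $\xi$. Fix $t$, and a history $y=(y_1,\dots,y_{t-1})$ on which $T=t$. This fixes $x_1,\dots,x_{t-1}$. Put $a_k=x_{t-1-k}$ for $0\le k<t-1$, and $a_k=0$ for larger $k$. Since $T>t-1$,
$$\sum_{k\ge0}\delta^{-k}a_k<\eta.\tag{A.7}$$
Define
$$H(x)=\prod_{k=0}^{n-1}\frac{x-a_k}{1-a_k}.$$
Then $H(a_j)=0$ for $j<n$. For $j\ge n$ we have $a_j\le\eta\delta^n$, so that $\sum_{k<n}\delta^{-k}(a_j+a_k)\le\eta/(1-\delta)$. Also $\prod_k(1-a_k)\ge1-\eta\ge1/2$. The inequality of arithmetic and geometric means and (5.1) now give
$$|H(a_j)|\le2\delta^{n(n-1)/2}\Big(\frac\eta{(1-\delta)n}\Big)^n\le\sigma .$$
Thus $|H(x_s)|\le\sigma$ for every $s<t$.

Since $x-(x-a)/(1-a)=a(1-x)/(1-a)$, telescoping gives $x^n-H(x)=(1-x)R(x)$, where
$$R(x)=\sum_{k=0}^{n-1}\frac{a_k}{1-a_k}\,x^{n-1-k}\prod_{j<k}\frac{x-a_j}{1-a_j}.$$
This polynomial has degree less than $n$. By (A.7), the absolute values of its coefficients sum to at most $\eta e^\eta/(1-\eta)\le2\eta$. Define $u=u(y)\in\mathbb R^n$ by $p_u=2\eta R$. Then $\|u\|\le4\eta^2\le\eta/2$, and
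$$f_{1,\xi}(x)=f_{0,\xi+u}(x)+2\eta xH(x).$$
Consequently, whenever $\|\xi\|\le\eta/2$,
$$\mu(\xi)\le e^4\mu(\xi+u),\qquad|f_{1,\xi}(x_s)-f_{0,\xi+u}(x_s)|\le\sigma x_s\quad(s<t).$$

The third step compares likelihoods. For the fixed history $y$, the vector $u$ does not depend on $\xi$. The substitution $\xi'=\xi+u$ therefore gives
$$\int_{\|\xi\|\le\eta/2}\prod_{s<t}\frac1\sigma\varphi\Big(\frac{y_s-f_{1,\xi}(x_s)}\sigma\Big)\mu(\xi)\,d\xi\le e^4\int\prod_{s<t}\frac1\sigma\overline\varphi_{x_s}\Big(\frac{y_s-f_{0,\xi'}(x_s)}\sigma\Big)\mu(\xi')\,d\xi' .$$
Integrate over the histories on which $T=t$, and apply Lemma 2.1(ii) with $h_s=x_s1_{\{s<T\}}$. This is a function of $(y_1,\dots,y_{s-1})$, and $\sum_sh_s\le\eta\le1$. We obtain
$$P_1(T=t,\ \|\xi\|\le\eta/2)\le e^4\Big(P_0(T=t)+Je^JE_0\sum_{s<t}x_s\Big).\tag{A.8}$$
Add (A.6) and (A.8), multiply by $\delta^t$, and sum over $t$. The lemma follows from (A.5). □
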